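# Precise work from overdamped feedback engines: one logarithm per memory state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an overdamped information engine that is measured periodically and whose potential is held fixed between measurements. In its periodic state it obeys the Markovian bound $\beta\langle W\rangle\ge-\Delta_{\rm m}I$. We determine how much can be added to this bound when the long-time precision $\mathcal P$ of the work is known. For memoryless controllers we find the optimal correction exactly. It is at least $\ln(1+\kappa\mathcal P)$, where $\kappa\simeq0.896$ is best possible. For controllers with a fixed number $M$ of memory states, the optimal correction is asymptotic to the $M$-fold iterated logarithm of $\mathcal P$ as $\mathcal P\to\infty$. For large memories, with $\mathcal P\ge M^5$ and $M-\ln^*\mathcal P\to\infty$, it is asymptotic to $2\pi^2/(M-\ln^*\mathcal P)^2$. The inequalities hold for any dimension, load, measurement error and sampling time. They are matched by work-extracting engines on a ring, with no limit imposed on the number or shape of the potentials.

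---

An information engine converts the outcomes of repeated measurements into work. Ruiz-Pino and Prados [1] showed that the mean work per cycle is bounded by $\Delta_{\rm m}I$, the jump at each measurement of the mutual information between the particle and the current control value. Their bound is never weaker than the one built from the whole control history, and it has since been tested with an underdamped oscillator [2]. Its slack is an entropy production $\Sigma$.

Without feedback, such a slack can be estimated from fluctuations. Let $\mathcal P$ be the squared mean of a current divided by its long-time variance, both taken per time step. Thermodynamic uncertainty relations give $\Sigma\ge2\mathcal P$ for stationary jump processes [3,4] and $\Sigma\ge\ln(1+2\mathcal P)$ for discrete-time chains [5]. Paneru *et al.* [6] found that both forms can fail for an information engine when $\Sigma$ is read as work plus information.

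The available replacements do not settle the matter. Those derived from fluctuation theorems [7,8] involve a reversed process and the exponential of the entropy produced in the whole run, so they become empty at long times. The relation of Liu, Gong and Ueda [9] contains exactly the slack $\Sigma$. However, it concerns a single cycle and the instantaneous current at its end, which vanishes if the particle equilibrates. Recent relations for continuous quantum feedback contain a dynamical correction factor [10] or a transfer entropy [11]. Moreover, an external protocol with many steps can drive a precise current at negligible dissipation [12]. Any answer must therefore depend on what the controller can remember.

We show that a bound in terms of $\mathcal P$ exists for every finite memory, and we find its optimal size. Each memory state weakens it by one logarithm. For example, at $\Sigma=4.8$ every memoryless engine has $\mathcal P<135$, whereas one bit of memory allows $\mathcal P>10^{18}$.

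***Framework–*** The particle position $x$ lies in $\mathbb R^d$ or in a periodic box. It performs overdamped Brownian motion with friction $\gamma$, at inverse temperature $\beta$, under the force $F(x,c)=-\partial_xV(x,c)+f$. Here $V$ is smooth in $x$, the load $f$ is constant, and the control $c$ takes countably many values. At the times $t_n=n\Delta t_{\rm m}$ the control is redrawn with probability

$$\Theta\big(c_n\,\big|\,x_n,\,m(c_{n-1})\big),\qquad x_n=x(t_n),\qquad m(c)\in\{1,\dots,M\},\tag{1}$$

and it is constant in between. The label $m(c)$ is all that the controller carries to the next measurement.

The case $M=1$ is the class studied in Ref. [1]. A hysteretic switch between two potentials has $M=2$. A memory that cannot be read from the potential is covered by including it in $c$. Equation (1) implies that

$$s_n=\big(x_n,\,m(c_{n-1})\big)$$

is a Markov chain, and that everything after $t_n$ depends on the past only through $s_n$.

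We work in a periodic state, where the law of $(x,c)$ has period $\Delta t_{\rm m}$. If the controller cycles deterministically, its initial phase is taken at random. As in Ref. [1], entropies are assumed finite and integrations by parts free of boundary terms. We also assume that energy and heat have finite second moments, and that $\langle W\rangle\ne0$.

***Thermodynamic balance and precision–*** Let $W_n$ be the work done on the particle in the $n$-th cycle and $Q_n$ the heat it absorbs, so that $\langle W\rangle=-\langle Q\rangle$. The balance of Ref. [1] is

$$\beta\langle W\rangle+\Delta_{\rm m}I=\Sigma\equiv\int_0^{\Delta t_{\rm m}}\!dt\,\sigma(t),\qquad \sigma(t)=\gamma\beta\sum_c\int dx\,\frac{J^2(x,c,t)}{P(x,c,t)},\tag{2}$$

where $J$ is the probability current. It holds for every $M$. Indeed, the conditional entropy $S_{x|c}=S_x-I$ gains $\beta\langle Q\rangle+\Sigma$ between updates. It loses $\Delta_{\rm m}I$ at an update, which does not move the particle.

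We define the precision by

$$\frac1{\mathcal P}=\liminf_{k\to\infty}\frac{\operatorname{Var}(W_1+\dots+W_k)}{k\,\langle W\rangle^2}.\tag{3}$$

Let $G_M(\mathcal P)$ be the infimum of $\Sigma$ over all engines with $M$ memory states and precision at least $\mathcal P$. Then

$$\beta\langle W\rangle\ge-\Delta_{\rm m}I+G_M(\mathcal P)\tag{4}$$

is the best improvement of the Markovian bound that a guaranteed precision allows.

***Bounds for the work–*** Our first main result solves the memoryless problem.

**Theorem 1.** *For every $\mathcal P>0$,*

$$G_1(\mathcal P)=\min_{0\le\lambda\le1}\int_0^1\frac{\mathcal P\,s\,ds}{(1-s)\lambda+s(1-\lambda)+\mathcal P\,s(1-s)}.\tag{5}$$

*In particular,*

$$\ln(1+\kappa\mathcal P)\le G_1(\mathcal P)\le\min\{\kappa\mathcal P,\ \ln(1+\mathcal P)\},\qquad \kappa=\min_{t>0}\frac{(1+t)(1-t+t\ln t)}{(1-t)^2}\simeq0.896.\tag{6}$$

We derive the lower bound here and exhibit the optimal engines below. The first two steps apply to every $M$.

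The first step reduces a long run to one cycle. Put $j_n=Q_n/\langle Q\rangle$. For every $\epsilon>1/\mathcal P$ there is a square-integrable function $g$ such that

$$\operatorname{Var}\big[j_1+g(s_1)-g(s_0)\big]\le\epsilon.\tag{7}$$

This is a standard martingale approximation, proved in the End Matter.

The second step folds the cycle at its midpoint. For $0\le t\le\Delta t_{\rm m}/2$, let $\omega_\pm(t)=x(\Delta t_{\rm m}/2\pm t)$. Both paths start at the same point. Given the control $c=c_0$, they are diffusions with coefficient $1/(\gamma\beta)$. The drift of $\omega_+$ is $F/\gamma$, and that of $\omega_-$ is $F/\gamma-2J/P$. Write $D(X\|Y)$ for the relative entropy between the laws of $X$ and $Y$. Girsanov's formula gives the usual path representation of entropy production [13,14], which here reads

$$D\big((c,\omega_-)\,\|\,(c,\omega_+)\big)=\int_0^{\Delta t_{\rm m}/2}dt\,\sigma(t)\le\Sigma.\tag{8}$$

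Thus the second half of each cycle serves as the reversed experiment for the first half. Shiraishi and Saito [15] used a halving of the time interval to bound dissipation in thermal relaxation.

Let $j(c,\omega)$ be the heat absorbed along a path $\omega$, divided by $\langle Q\rangle$. Heat is additive and odd under time reversal, so $j_1=j(c,\omega_+)-j(c,\omega_-)$. With $z=(x(\Delta t_{\rm m}/2),c)$, define

$$\begin{aligned}
\alpha(z)&=\big\langle j(c,\omega_-)+g(s_0)\,\big|\,z\big\rangle,\\
e_-&=j(c,\omega_-)+g(s_0)-\alpha(z),\\
e_+&=j(c,\omega_+)+g(s_1)-\alpha(z)-1 .
\end{aligned}$$

Given $z$, the variables $e_-$ and $e_+$ are independent, and $e_-$ has zero conditional mean. Their difference $e_+-e_-=j_1-1+g(s_1)-g(s_0)$ has zero mean. Hence Eq. (7) gives

$$\langle e_\pm\rangle=0,\qquad v_-+v_+\le\epsilon,\qquad v_\pm\equiv\langle e_\pm^2\rangle.\tag{9}$$

Now let $M=1$, so that $g$ depends only on position. Then $e_-$ and $1+e_+$ are one and the same function, evaluated on $(c,\omega_-)$ and on $(c,\omega_+)$. Data processing in Eq. (8) yields $\Sigma\ge D(e_-\|1+e_+)$.

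We bound this divergence by means and variances, following Nishiyama and Sason [16]. Let $\rho_0$ and $\rho_1$ be the laws of $e_-$ and $1+e_+$, and let $\rho_s=(1-s)\rho_0+s\rho_1$. Differentiation and the Cauchy–Schwarz inequality give

$$\frac{d}{ds}D(\rho_0\|\rho_s)=\frac1s\int\frac{(\rho_0-\rho_s)^2}{\rho_s}\ge\frac{s}{\operatorname{Var}\rho_s}.$$

Therefore

$$\Sigma\ge D(\rho_0\|\rho_1)\ge\int_0^1\frac{s\,ds}{(1-s)v_-+s\,v_++s(1-s)}.\tag{10}$$

The second inequality is an equality when both laws are carried by the same two points.

Call the right-hand side of Eq. (5) $\Gamma(\mathcal P)$. Equations (9) and (10) give $\Sigma\ge\Gamma(1/\epsilon)$. The function $\Gamma$ is continuous, because $\Gamma(\mathcal P)$ is nondecreasing and $\Gamma(\mathcal P)/\mathcal P$ is nonincreasing. Letting $\epsilon\to1/\mathcal P$ proves $G_1\ge\Gamma$. The estimates (6) are elementary properties of $\Gamma$, checked in the End Matter.

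***Work and controller memory–*** Write $\ln^{(M)}$ and $\exp^{(M)}$ for the $M$-fold iterates of the logarithm and the exponential. Let $\ln^*y$ be the least integer $h\ge0$ with $\ln^{(h)}y\le1$. Our other two main results treat small and large memories.

**Theorem 2.** *For every fixed $M\ge1$,*

$$G_M(\mathcal P)=[1+o(1)]\,\ln^{(M)}\mathcal P\qquad\text{as }\mathcal P\to\infty.\tag{11}$$

**Theorem 3.** *If $M$ and $\mathcal P$ vary so that $\mathcal P\ge M^5$ and $M-\ln^*\mathcal P\to\infty$, then*

$$G_M(\mathcal P)=\frac{2\pi^2+o(1)}{(M-\ln^*\mathcal P)^2}.\tag{12}$$

By Theorem 2, the best precision at large slack $\Sigma$ is a tower of $M$ exponentials with $[1+o(1)]\Sigma$ on top. By Theorem 3, a large memory can reach a small slack by giving up about $\pi\sqrt{2/\Sigma}$ levels of the tower.

We give the central step here and complete the proofs in the End Matter. For $M>1$, the variable $e_-$ involves the old memory, which cannot be read from $(c,\omega_-)$. We therefore keep all $M$ possibilities. To a path $\omega$ from $x'$ to $x''$ we assign the set

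$$A(c,\omega)=\big\{\,j(c,\omega)+g(x'',\mu)-\alpha(x',c)\ :\ \mu=1,\dots,M\,\big\}.$$

To a state $s=(x,m)$ we assign $\mathcal A(s)=\{g(x,\mu)-g(x,m):\mu=1,\dots,M\}$, a set that contains $0$. By construction,

$$A(c,\omega_-)=\mathcal A(s_0)+e_-,\qquad A(c,\omega_+)=\mathcal A(s_1)+1+e_+.\tag{13}$$

The sets $\mathcal A(s_0)$ and $\mathcal A(s_1)$ have the same law. A precise engine with small slack thus provides a random set of at most $M$ points that is hard to distinguish from its own unit translate.

To exploit this, draw $\theta$ uniformly from $(0,1)$, independently of everything else. Let $E_k=(\theta-k-1,\theta-k]$, so that $0\in E_0$. For a set $A$ of at most $M$ points, define

$$L(A)=\min\{k\ge0:A\cap E_k=\emptyset\}\in\{0,\dots,M\}.$$

If $0\in A$, then $L(A)\ge1$ and $L(A+1)=L(A)-1$. A translation by $e$ carries a given point across the grid $\theta+\mathbb Z$ with probability at most $|e|$. It therefore changes $L$ with probability at most $M|e|$.

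Take $\epsilon=2/\mathcal P$ in Eq. (7), and put $\delta=M\sqrt{2/\mathcal P}$. Let $\ell=L(\mathcal A(s_0))\in\{1,\dots,M\}$ and $L_\pm=L(A(c,\omega_\pm))$. Equations (8), (9) and (13) give

$$D(L_-\|L_+)\le\Sigma,\qquad d_{\rm TV}(L_-,\ell)\le\delta,\qquad d_{\rm TV}(L_+,\ell-1)\le\delta,\tag{14}$$

where $d_{\rm TV}$ is the total variation distance between laws. The lower bounds in Theorems 2 and 3 follow from Eq. (14) alone.

***Application to model information engines–*** We now construct engines that match these bounds. They live on a ring, have $f=0$, and use finitely many potentials. Their mean work can be placed in any prescribed open interval of negative values, and $\Delta t_{\rm m}$ can be prescribed too. Knowing these two quantities therefore does not improve the theorems.

Set $\beta=1$. We describe *ideal* engines, which have piecewise constant potentials and relax to the Boltzmann law $P_{\rm s}(x|c)$ between updates. For them, Eq. (2) becomes

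$$\Sigma=\sum_cP(c)\,D\big(P(\cdot|c,t_n^+)\,\|\,P_{\rm s}(\cdot|c)\big).\tag{15}$$

The End Matter shows that they are limits of smooth engines with finite sampling time.

(i) *The arc engine.* Divide the ring into $N$ equal cells. A control value is an arc of $N_0$ consecutive cells. The potential is $0$ on the arc and $u>0$ elsewhere. With probability $1-a$, the controller chooses uniformly among the arcs that contain the particle. With probability $a$ it errs, and chooses uniformly among the others. Let $b$ be the equilibrium probability of being outside the arc, and suppose $a<b$.

The heat in a cycle is $u$ times the difference of two indicators: being outside the arc at the end, and being outside it at the start. Given the past, these events always have probabilities $b$ and $a$, so all the indicators are independent. By symmetry, the density just after an update is uniform inside the arc and uniform outside it. Hence

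$$\langle W\rangle=-u(b-a),\qquad\mathcal P=\frac{(b-a)^2}{a(1-a)+b(1-b)},\qquad\Sigma=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$

This is the two-point case of Eq. (10), with $v_-=a(1-a)/(b-a)^2$ and $v_+=b(1-b)/(b-a)^2$. Every pair $v_-\ge0$, $v_+>0$ is obtained by choosing

$$b-a=\big[(1+v_+-v_-)^2+4v_-\big]^{-1/2},\qquad a+b=1-(v_+-v_-)(b-a).$$

The required $b$ is realised whenever $N_0/(N-N_0)=e^{-u}(1-b)/b$, which is possible for a dense set of values of $u$. Take $v_-=\lambda/\mathcal P$ and $v_+=(1-\lambda)/\mathcal P$, with $\lambda$ the minimiser in Eq. (5). It satisfies $\lambda<1$, since the integral diverges at $\lambda=1$. Then $\Sigma=\Gamma(\mathcal P)$. Together with the continuity of $\Gamma$, this proves Eq. (5).

When $b<1/2$, two cells suffice. The device is then the potential-inversion engine of Ref. [1], with a square wave in place of the triangular one and a constant error probability.

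(ii) *The ladder engine.* This engine uses its memory as a clock, which tells it how far the particle lags behind schedule. Choose a positive probability vector $(q_1,\dots,q_M)$ and a number $0<q_{M+1}<q_1$. Define a second probability vector by

$$\pi_0=q_1-q_{M+1},\qquad\pi_l=q_{l+1}\quad(1\le l\le M).$$

Divide the ring into $2M$ sectors, labelled by $\mathbb Z_{2M}$. Each has $N$ equal cells, numbered cyclically within the sector. Fix $u>0$ and positive integers $N_l<N$ proportional to $\pi_le^{-ul}$. Such integers exist after an arbitrarily small change of the $q_l$.

A control value is $c=(k,B_0,\dots,B_M)$. Here $k\in\mathbb Z_{2M}$ is the *front*, and $B_l$ is an arc of $N_l$ cyclically consecutive cells in sector $k-l$. The potential is $-ul$ on $B_l$ and $+\infty$ off the arcs. After relaxation, the particle is therefore in $B_l$ with probability $\pi_l$, and we call $l$ its *lag*. The memory is $m(c)=k\bmod M$.

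On finding the particle in sector $i$, the controller computes the unique $l\in\{1,\dots,M\}$ with $i+l\equiv m+1\pmod M$. It sets the new front to $i+l$. It chooses $B_l$ uniformly among the arcs that contain the particle, and the other arcs uniformly and independently.

An old lag $l'<M$ becomes $l'+1$, and the work is $-u$. The old lag $M$ is mistaken for $0$. It becomes $1$, and the work is $(M-1)u$. Old lags are independent from cycle to cycle, and the new lag has law $(q_1,\dots,q_M)$. Given the new control, the particle lies in $B_l$ with probability $q_l$ and is uniform there (see End Matter). Consequently

$$\langle W\rangle=-u(1-Mq_{M+1}),\qquad\mathcal P=\frac{(1-Mq_{M+1})^2}{M^2q_{M+1}(1-q_{M+1})},\qquad\Sigma=\sum_{l=1}^Mq_l\ln\frac{q_l}{q_{l+1}}.\tag{16}$$

The work fluctuates only when the particle falls $M$ steps behind. Meanwhile, a lag of small probability $q_l$ can be corrected with failure probability $e^{-1/q_l}$ at unit mean cost. Repeating this builds the tower. A similar mechanism produces tower-like error decay in feedback communication under an average power constraint [17].

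The example in the introduction has $M=2$ and $(q_1,q_2,q_3)=(0.95,\,0.05,\,0.05\,e^{-40})$. Profiles that match Theorems 2 and 3 are given in the End Matter.

***Discussion–*** Reference [1] observed that the measured positions form a Markov chain, although the control values do not. Theorem 1 turns the underlying absence of memory into an uncertainty relation. The correction is computed from the work record alone. It has the discrete-time form of Ref. [5], but the constant $2$ must be lowered to $\kappa$.

The Markovian bound itself is indifferent to memory, since Eq. (2) holds for every $M$. Its refinement by fluctuations is very sensitive to memory. With a single bit, no correction proportional to $\ln\mathcal P$ survives. With unbounded memory, Theorem 3 shows that no positive correction depending only on $\mathcal P$ exists. Omitting a hidden memory from $c$ changes $\Delta_{\rm m}I$ by at most $\ln M$, so Theorem 2 also holds when the information refers to the potential alone.

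The extremal engines need many potentials and fine spatial resolution when $\mathcal P$ is large, so stronger bounds may hold for restricted hardware. The slack $\Sigma$ does not include dissipation inside the controller or its sampling clock. We have not determined $G_M$ at moderate precision for $M\ge2$. Finally, Eq. (8) requires the state variables to be even under time reversal, which leaves underdamped engines [2] open.

## End Matter

***Reduction to one cycle–*** We prove Eq. (7). By the first law, $\sum_{n\le k}(W_n+Q_n)$ is a difference of two energies, whose variance is bounded in $k$. Thus Eq. (3) is unchanged if work is replaced by heat, and some $k$ satisfies $\operatorname{Var}(j_1+\dots+j_k)\le k\epsilon$.

Let $g_i(s)=\langle\sum_{n=1}^i(j_n-1)\,|\,s_0=s\rangle$, with $g_0=0$, and choose versions that are finite everywhere. Then

$$\sum_{n=1}^k(j_n-1)=g_k(s_0)+\sum_{n=1}^k\big[j_n-1+g_{k-n}(s_n)-g_{k-n+1}(s_{n-1})\big].$$

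Each bracket has zero mean given the history up to $t_{n-1}^-$, so all the terms are orthogonal. With $\xi_i=j_1-1+g_i(s_1)-g_{i+1}(s_0)$, stationarity gives

$$\langle g_k^2\rangle+\sum_{i=0}^{k-1}\langle\xi_i^2\rangle\le k\epsilon.$$

For $g=k^{-1}\sum_{i=0}^{k-1}g_i$ we have

$$j_1-1+g(s_1)-g(s_0)=\frac1k\sum_{i=0}^{k-1}\xi_i+\frac{g_k(s_0)}k.$$

The two terms on the right are orthogonal. By convexity, the mean square is at most $k^{-1}\sum_i\langle\xi_i^2\rangle+k^{-2}\langle g_k^2\rangle\le\epsilon$, as claimed.

***Estimates for the memoryless bound–*** We prove Eq. (6). Setting $\lambda=0$ in Eq. (5) gives $\ln(1+\mathcal P)$. For $\lambda<1$, the integrand equals $1/[h(s)+1-s]$, where

$$h(s)=\frac1{\mathcal P}\left[1-\lambda+\lambda\,\frac{1-s}s\right]$$

is nonincreasing. Let $y(s)=\int_s^1ds'/h(s')$. Direct integration, with $t=\lambda/(1-\lambda)$, gives

$$y(0)=\mathcal P\,\frac{(1+t)(1-t+t\ln t)}{(1-t)^2},$$

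whose minimum is $\kappa\mathcal P$. The integrand is at most $1/h$, so $\Gamma\le\kappa\mathcal P$. Monotonicity of $h$ gives $hy\ge1-s$. The integrand is therefore at least $1/[h(1+y)]=-\frac d{ds}\ln(1+y)$, and $\Gamma\ge\ln(1+\kappa\mathcal P)$.

***Lower bounds with memory–*** In both theorems $\delta\to0$, so assume $\delta\le1/2$. Put $\Lambda=\Sigma+\ln2$ and $R_k=\Pr(\ell>k)$, so that $R_0=1$ and $R_M=0$.

If an event has probability $p$ under $L_-$ and $p'$ under $L_+$, data processing gives $p\ln(1/p')\le\Lambda$. For the event $\{L>k\}$, Eq. (14) then yields

$$R_{k+1}+\delta\ge\exp\left(-\frac{\Lambda}{R_k-\delta}\right)\qquad\text{if }R_k>\delta.\tag{17}$$

Let $y_k=1/\max(R_k,2\delta)\ge1$. The left-hand side of Eq. (17) is at most $3/(2y_{k+1})$. If $R_k\ge2\delta$, then $R_k-\delta\ge1/(2y_k)$, and so

$$y_{k+1}\le\tfrac32e^{2\Lambda y_k}\le e^{3\Lambda y_k}.$$

If $R_k<2\delta$, then $y_{k+1}=y_k$, and the same bound holds.

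Now put $w_k=6\Lambda y_k$. Since $6\Lambda\le w_k\le e^{w_k/2}$, we obtain $w_{k+1}\le e^{w_k}$. Also $w_M=3\Lambda/\delta\ge1/\delta$. Hence

$$1/\delta\le\exp^{(M-k)}(6\Lambda y_k),\qquad0\le k\le M.\tag{18}$$

*Lower bound in Theorem 2.* The case $M=1$ is contained in Theorem 1. For $M\ge2$, Eq. (17) with $k=0$ gives $y_1\le\frac32e^{\Lambda/(1-\delta)}$. Equation (18) with $k=1$ then gives, for large $\mathcal P$,

$$\ln^{(M)}(1/\delta)\le\frac{\Lambda}{1-\delta}+\ln(9\Lambda).$$

Because $M\ge2$, the left-hand side is $\ln^{(M)}\mathcal P+O(1)$. Thus $\Sigma\ge[1-o(1)]\ln^{(M)}\mathcal P$, uniformly over engines. ∎

*Lower bound in Theorem 3.* Let $H=\ln^*\mathcal P$ and $K=M-H$. We may assume $\Sigma\le1$, so that $\Lambda\le2$. The hypothesis $\mathcal P\ge M^5$ gives

$$\delta\le\sqrt2\,\mathcal P^{-3/10}\le\sqrt2\,M^{-3/2}.$$

Eventually $\mathcal P\le e^{1/\delta}$, and then $H\le1+\ln^*(1/\delta)$. Applying $\ln^*$ to Eq. (18) gives

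$$\ln^*(12y_k)\ge k-K-1.$$

Fix $\zeta>0$ and let $n=\lceil(1+\zeta)K\rceil$. If $n\ge M$, then $R_n=0$. Otherwise $R_n\le1/y_n$, and the last inequality forces $y_n\to\infty$. In either case $R_n=o(1)$.

For any bounded function $\varphi$, the variational formula for relative entropy and the inequality $\ln t\le t-1$ give

$$\Sigma\ge\langle\varphi(L_-)\rangle+\big\langle1-e^{\varphi(L_+)}\big\rangle.\tag{19}$$

Fix $0<\nu<\pi$. The function $\psi(t)=2\nu\tan[\nu(t-\frac12)]$ is smooth on $[0,1]$ and satisfies $\psi'-\psi^2/2=2\nu^2$. Choose

$$\varphi(l)=\frac1n\,\psi\!\left(\frac{\min(l,n)}n\right).$$

Both $\varphi$ and $1-e^\varphi$ are $O(1/n)$. By Eq. (14), replacing $L_-$ by $\ell$ and $L_+$ by $\ell-1$ in Eq. (19) costs $O(\delta/n)=o(n^{-2})$. Taylor expansion gives, uniformly in $l$,

$$\varphi(l)+1-e^{\varphi(l-1)}=\begin{cases}2\nu^2n^{-2}+O(n^{-3}),&1\le l\le n,\\ O(n^{-2}),&l>n.\end{cases}$$

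Since $R_n=o(1)$, we conclude that $n^2\Sigma\ge2\nu^2-o(1)$. Letting $\nu\to\pi$ and $\zeta\to0$ proves the bound. ∎

***Optimal ladders–*** Given positive weights $r_1,\dots,r_{M+1}$ with $r_1=1>r_{M+1}$, set $Z=\sum_{l\le M}r_l\ge1$ and $q_l=r_l/Z$. Let $\mathcal P\ge1$ be the target precision. By Eq. (16), the condition

$$r_{M+1}\le\frac1{8M^2\mathcal P}\tag{20}$$

ensures that the ladder extracts work and has precision at least $2\mathcal P$. This margin absorbs the small perturbations made in the construction. The slack is

$$\Sigma=\frac1Z\sum_{l=1}^Mr_l\ln\frac{r_l}{r_{l+1}}.\tag{21}$$

*Upper bound in Theorem 2.* For large $\mathcal P$, let $X=\ln^{(M)}(8M^2\mathcal P)>0$. Take $r_1=1$ and $r_{l+1}=1/\exp^{(l)}(X)$ for $1\le l\le M$. Condition (20) holds. The first term of the sum in Eq. (21) is $X$, and each later term is at most $r_l\ln(1/r_{l+1})=1$. Hence

$$G_M(\mathcal P)\le\ln^{(M)}(8M^2\mathcal P)+M-1,$$

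which completes the proof of Theorem 2. ∎

*Upper bound in Theorem 3.* We join a squared sine, the classical minimiser of Fisher information on an interval [18], to a tower. Put $\vartheta=\pi/(K+1)$ and $\tau_i=\exp^{(i)}(1)$. Take

$$r_l=\frac{\sin^2(l\vartheta)}{\sin^2\vartheta}\quad(1\le l\le K),\qquad r_{K+i}=\tau_i^{-2}\quad(0\le i\le H+1).$$

The two definitions agree at $l=K$. Since $\tau_H\ge\mathcal P\ge8M^2$, condition (20) holds. Also $Z\ge(K+1)/(2\sin^2\vartheta)\ge K^3/(2\pi^2)$.

In the sum in Eq. (21), the term with $l=K+i$ is at most $2/\tau_i$. As $\tau_i\ge2^i$, these terms add up to at most $4$.

For the remaining terms, write $a_l=\sin(l\vartheta)/\sin\vartheta$. The symmetry $a_l=a_{K+1-l}$ and the inequality between logarithmic and geometric means give

$$\sum_{l=1}^{K-1}r_l\ln\frac{r_l}{r_{l+1}}=\sum_{l=1}^{K-1}(a_l^2-a_{l+1}^2)\ln\frac{a_l}{a_{l+1}}\le\sum_{l=1}^{K-1}(a_l-a_{l+1})^2\,\frac{a_l+a_{l+1}}{\sqrt{a_la_{l+1}}}.$$

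Here $|a_l-a_{l+1}|\le\pi/2$, and the last fraction is $2+O(\min(l,K-l)^{-2})$. The sine satisfies

$$\sum_{l=0}^K(a_l-a_{l+1})^2=4\sin^2(\vartheta/2)\sum_{l=1}^Ka_l^2\le\vartheta^2Z.$$

The whole sum in Eq. (21) is thus at most $2\vartheta^2Z+O(1)$. Hence $\Sigma\le2\pi^2/K^2+O(K^{-3})$, which completes the proof of Theorem 3. ∎

***Stationary states and smooth realisations–*** In both ideal engines, $c_n$ is a finite irreducible Markov chain. For the arc engine this holds because relaxation reaches every cell. For the ladder, consider steps in which the old lag is $0$. Each advances the front by one, and the new arcs are arbitrary except that $B_1$ must meet the previous $B_0$. Two or more such steps reach any control value.

The stationary law of $c$ is uniform, because the symmetries of the dynamics act transitively on control values. For the ladder, these symmetries are the rotation of the sectors and the cyclic shifts inside each sector. They preserve the lag, so the new lag is independent of the new control. Given the old front and the old lag, the particle is uniform in its sector, since the old arc is uniform. The new arc is uniform among those that contain the particle. Hence, given the new control and the new lag $l$, the particle is uniform in $B_l$, as used in Eq. (16).

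Finally, we remove the idealisations while keeping the update rule. Replace $+\infty$ by a finite height $V_\infty$. Smooth the steps of each potential on a set of length $\varsigma$, without enlarging its range, and take $\Delta t_{\rm m}$ finite. Then let $\Delta t_{\rm m}\to\infty$, $\varsigma\to0$ and $V_\infty\to\infty$, in this order.

The work $W_n=V(x_n,c_n)-V(x_n,c_{n-1})$ is a function of the Markov chain $(c_{n-1},x_n,c_n)$. In each limit, the transition kernel $\mathsf T$ of this chain converges in total variation, uniformly in the starting point. So do the kernels weighted by $W$ and $W^2$ at the arrival point. In the first limit, this holds because the propagator on a ring tends uniformly to the Boltzmann density. In the second, it follows from bounded convergence. In the third, the walls have probability $O(e^{-V_\infty})$, and no update raises a wall on the occupied cell.

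Each limiting kernel depends on its starting point only through $c_n$, so it has finite rank. Its eigenvalue $1$ is simple by irreducibility. The stationary law therefore converges, and so does the centred solution of $(1-\mathsf T)\chi=\mathsf TW-\langle W\rangle$. It follows that $\langle W\rangle$ and the long-time variance $\operatorname{Var}W+2\langle W\chi\rangle$ converge.

Since $c$ takes finitely many values, $\Delta_{\rm m}I=S^-_{c|x}-S^+_{c|x}$ is continuous in total variation. By Eq. (2), $\Sigma$ converges as well. Rescaling the length of the ring turns any finite $\Delta t_{\rm m}$ into a prescribed one without changing $\langle W\rangle$, $\mathcal P$ or $\Sigma$.
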